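# Safe Quadratic Games are Nearly Strongly-Typed for Four Players, but not for Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Balduzzi (2017) showed that strongly-typed games are safe: when the losses decompose compatibly in a shared orthogonal basis, no player's gradient harms another player. We determine how much safety this criterion misses in strictly convex open quadratic games. The main result is a converse for up to four players. Every safe game agrees with a strongly-typed game up to a universal multiplicative constant, whatever its dimension and conditioning. The converse fails for five players, where the best factor can be polynomial in the condition number $\kappa$. With 55 players it can be linear in $\kappa$, so that no type improves on the trivial one by more than a constant. The key step shows that safety turns additive approximations of the logarithms of the Hessians into multiplicative approximations of the losses.

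## 1. Introduction

*"Four's company, five's a crowd"*

Suppose several agents train a shared vector of weights by gradient descent. Balduzzi (2017) calls their interaction *safe* if no agent's update increases another's loss to first order. He proves that *strong-typing* is sufficient for safety, and remarks that it is not necessary.

It is easy to escape the criterion exactly. Quadratic losses with Hessians near the identity are safe, whereas strong-typing forces the Hessians to commute. However, these examples are small perturbations of strongly-typed games. The substantive question is whether a safe game can be far from every strongly-typed game.

**Distortion.** We measure the gap by the *distortion* of a game: the smallest factor within which the losses of a strongly-typed game approximate its losses everywhere. If the Hessians have condition number at most $\kappa$, then the distortion is at most $\kappa$. Without safety, two players in the plane already attain this order.

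**A converse to strong-typing.** Our first contribution is that safe games with at most four players have distortion bounded by a universal constant. Thus, pairwise inequalities between gradients force the existence of a shared latent basis.

The proof rests on theorem 2, which holds for any number of players. If the logarithms of the Hessians of a safe game are within bounded distance of commuting matrices, then the game has bounded distortion. Example 1 shows that this fails badly without safety.

**The limit of the converse.** Our second contribution is that four is the exact threshold. There are safe five-player games of distortion at least $\kappa^{1/5}$, and safe 55-player games of distortion $\Omega(\kappa)$. The bounds hold against all twice continuously differentiable strongly-typed games, quadratic or not.

**Scope and related work.** We study open games, in which every player may update every weight. For quadratic losses, safety is positivity of the products $AB+BA$. Strang (1962) gave a sufficient condition in terms of condition numbers. We know of no earlier bound on the distortion of safe pairs that is independent of conditioning.

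The closest results concern *additive* approximation. Lin (1997) proved that almost commuting Hermitian pairs are near commuting pairs. Kachkovskiy & Safarov (2016) obtained the optimal estimate, and Loring & Sørensen (2010) proved a qualitative real version. Boersema et al. (2012) showed that the statement fails for five real symmetric matrices. We need an additive estimate for real matrices of unbounded norm, which these results do not supply, so we prove it in the appendix. No additive estimate bounds distortion on its own.

Our lower bounds use the signature obstruction of Choi (1988), developed in Loring (2015), on the fuzzy four-sphere (Castelino et al., 1998).

Theorem 2 is related in spirit to the Oka principle of Bost (1990), and to Bols (2026), who upgrades rapidly decaying Wannier bases to exponentially decaying ones. Here an unspecified exponential rate is not enough. We must reach the exact rate at which the estimates provided by safety blow up.

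**Terminology.** Norms are operator norms unless indicated otherwise. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $[A,B]=AB-BA$. A *frame* is a tuple of commuting real symmetric matrices. Constants never depend on the dimension.

## 2. Safety and Distortion

### 2.1. Safe games and types

We recall two definitions from Balduzzi (2017), specialized to open games.

**Definition 1.** *A game with losses $\ell_1,\dots,\ell_N:\mathbb R^D\to\mathbb R$ is **safe** if $\langle\nabla\ell_m,\nabla\ell_n\rangle\ge0$ everywhere, for all $m,n$. It is **strongly-typed** if*
$$\ell_n(w)=g_n\big(f_1(\tau_1w),\dots,f_L(\tau_Lw)\big),$$
*where the $\tau_l$ are orthogonal projections summing to the identity, the $f_l$ and $g_n$ are differentiable, and $\partial_lg_m\cdot\partial_lg_n\ge0$.*

Strictly convex quadratic losses in a safe game share their minimizer. Indeed, $\nabla\ell_m$ points in every direction arbitrarily near its zero, so $\nabla\ell_n$ must vanish there too. We may therefore translate and subtract constants. From now on, a **quadratic game** has losses
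$$\ell_n(w)=\tfrac12w^\intercal A_nw,\qquad A_n\succ0.$$
It is safe exactly when
$$A_mA_n+A_nA_m\succeq0\quad\text{for all }m,n.\tag{1}$$

### 2.2. Distortion

**Definition 2.** *The **distortion** of a quadratic game is the infimum of all $K$ for which some strongly-typed game with $C^2$ losses $\tilde\ell_n$ satisfies $\tilde\ell_n\le\ell_n\le K\tilde\ell_n$ for all $n$.*

**Lemma 1.** *The distortion is the infimum of all $K$ for which some frame satisfies $B_n\preceq A_n\preceq KB_n$ and $B_n\succ0$ for all $n$.*

*Proof.* Such a frame defines a strongly-typed game. Take the $f_l$ to be squared coordinates in a common eigenbasis, and the $g_n$ to be linear.

Conversely, given the $\tilde\ell_n$, let $B_n$ be their Hessians at zero. Then $B_n\preceq A_n\preceq KB_n$, so $B_n\succ0$. Strong-typing makes $\tau_l\nabla\tilde\ell_m$ and $\tau_l\nabla\tilde\ell_n$ parallel, with nonnegative inner product. Rescaling towards zero shows that the same holds for $\tau_lB_mw$ and $\tau_lB_nw$, for every $w$.

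Both maps are onto the range of $\tau_l$. They have the same kernel, since otherwise perturbing a vector in just one kernel would make the inner product negative. They therefore differ by an operator for which every vector is an eigenvector, so $\tau_lB_n=\lambda_l\tau_lB_m$. Hence $B_nB_m^{-1}=\sum_l\lambda_l\tau_l$ is symmetric, and $B_m$ and $B_n$ commute. □

Let $\Delta_N(\kappa)$ be the supremum of the distortion over safe $N$-player quadratic games, of any dimension, whose Hessians have condition number at most $\kappa$.

**Theorem 1.** *There is a universal constant $K_0$ such that, for all $\kappa>1$:*

*(i) $\Delta_N(\kappa)<K_0$ if $N\le4$;*

*(ii) $\kappa^{1/5}\le\Delta_N(\kappa)\le\kappa$ if $N\ge5$;*

*(iii) $\Delta_N(\kappa)\ge440^{-4}\,\kappa$ if $N\ge55$.*

Part (i) has a direct meaning for optimization.

**Corollary 1.** *A safe quadratic game with at most four players has an orthonormal basis with the following property. Each player has per-coordinate learning rates for which one gradient step multiplies its own loss by at most $(1-1/K_0)^2$.*

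*Proof.* Use a common eigenbasis of the $B_n$ and the update $w\mapsto w-(K_0B_n)^{-1}A_nw$. The spectrum of $A_n^{1/2}(K_0B_n)^{-1}A_n^{1/2}$ lies in $[1/K_0,1]$. □

The logarithm is operator monotone. Thus $B_n\preceq A_n\preceq KB_n$ implies
$$\big\|\log A_n-\log(\sqrt K\,B_n)\big\|\le\tfrac12\log K.\tag{2}$$
In general there is no converse.

*Example* 1 (close logarithms, large distortion). Let $A_1=\operatorname{diag}(1,\kappa)$, and let $A_2$ be its rotation by an angle $\theta\le\pi/4$. In any orthonormal basis, one of the two matrices has an off-diagonal entry of size at least $\frac12(\kappa-1)\sin\theta$. If a $2\times2$ matrix $A$ is within a factor $K$ of a diagonal matrix, then $A_{11}(A^{-1})_{11}\le K$. The distortion is therefore at least
$$1+\frac{(\kappa-1)^2\sin^2\theta}{4\kappa}.$$
Now take $\sin\theta=(\log\kappa)^{-2}$. The logarithms differ by $1/\log\kappa$ and their commutator has norm at most one. Nevertheless, the distortion is $\kappa^{1-o(1)}$.

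## 3. Safe Games are Nearly Strongly-Typed

Throughout this section the game is safe and $X_n=\log A_n$.

### 3.1. Warmup: What does safety say about logarithms?

**Lemma 2.** *For all $m,n$ and real $t$:*

*(a) $\|e^{sX_m}e^{itX_n}e^{-sX_m}\|\le e^{\pi|t|/2}$ for $|s|\le\frac12$;*

*(b) $\|[X_m,X_n]\|\le\pi$;*

*(c) $\|e^{sX_m}[X_m,X_n]e^{-sX_m}\|\le5/(1-2|s|)$ for $|s|<\frac12$.*

*Proof.* Write $A=A_n$ and $B=A_m$. By (1), the matrix $E=A^{-1/2}(AB+BA)A^{-1/2}$ is positive semidefinite. In an eigenbasis of $X_n$, with eigenvalues $x_i$, we have $E_{ij}=2\cosh\frac{x_i-x_j}2\cdot B_{ij}$. This gives the standard integral formula (see Bhatia, 2007)
$$B=\int_{\mathbb R}A^{iu}EA^{-iu}\,\frac{du}{2\cosh\pi u}.$$
Translating the density by $t$ multiplies it by at most $e^{\pi|t|}$. Hence $A^{-it}BA^{it}\preceq e^{\pi|t|}B$, which is (a) for $s=\frac12$. Taking adjoints gives $s=-\frac12$, and the three-lines theorem gives the values between.

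Let $W=e^{X_m/2}X_ne^{-X_m/2}$. By (a), $\|e^{itW}v\|^2\le e^{\pi|t|}\|v\|^2$ for every complex vector $v$. Differentiating at zero gives $\|W-W^\intercal\|\le\pi$.

Now work in an eigenbasis of $X_m$, writing $\xi$ for the difference of two eigenvalues. The entries of $W-W^\intercal$ are those of $X_n$ multiplied by $2\sinh(\xi/2)$. The matrix in (c) is therefore obtained from $W-W^\intercal$ by multiplying its entries by
$$\frac{\xi e^{s\xi}}{2\sinh(\xi/2)}=\frac\pi2\int_{\mathbb R}\frac{e^{iu\xi}\,du}{\cosh^2\pi(u+is)}.$$
This operation integrates unitary conjugates against a kernel. At $s=0$ the kernel is a probability density, which proves (b). In general $|\cosh\pi(u+is)|^2\ge\pi^2u^2+\cos^2\pi s$, so its $L^1$ norm is at most $\pi/(2\cos\pi s)$. Since $\cos\pi s\ge1-2|s|$, we obtain (c). □

The next theorem says that safety rules out the behavior in example 1.

**Theorem 2.** *For all $N$ and $M$ there is a constant $K(N,M)$ with the following property. If an $N$-player quadratic game is safe, and some frame $Z$ satisfies $\|\log A_n-Z_n\|\le M$ for all $n$, then the distortion is at most $K(N,M)$.*

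Theorem 1(i) follows from lemma 2(b), theorem 2, and the following auxiliary estimate, which is proved in the appendix.

**Lemma 3.** *There is a universal $M$ such that any real symmetric $X_1,\dots,X_4$ with $\|[X_m,X_n]\|\le\pi$ admit a frame with $\|X_n-Z_n\|\le M$ for all $n$.*

The rest of the section proves theorem 2. We keep the frame fixed and *rotate* the game, meaning that we conjugate all the $X_n$ by one orthogonal matrix. Rotation preserves safety and distortion. We write $F_n=X_n-Z_n$ for the current errors.

The plan is to make the entries of the errors decay exponentially in the eigenbasis of the frame. We then raise the rate of decay to $\frac12$, one coordinate at a time.

### 3.2. Weighted norms

For a matrix $T$ and $s\in\mathbb C^N$, put
$$T(s)=e^{s\cdot Z}\,T\,e^{-s\cdot Z}.$$
The norm of $T(s)$ depends only on $\operatorname{Re}s$. It is log-convex in $\operatorname{Re}s$ by the three-lines theorem. Note that $\partial_kT(s)=[Z_k,T](s)$.

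Let $e_n$ denote the coordinate vectors of $\mathbb R^N$. The function $W(s)=e^{sX_n}e^{-sZ_n}$ satisfies $W'(s)=W(s)F_n(se_n)$. Thus, for real $s$,
$$\big\|(e^{sX_n}e^{-sZ_n})^{\pm1}\big\|\le\exp\Big|\int_0^s\|F_n(ue_n)\|\,du\Big|.\tag{3}$$
Bounding the left side at $s=\frac12$ bounds the distortion. We can therefore afford an integrable singularity in $\|F_n(ue_n)\|$, which motivates the next definition.

**Definition 3.** *Given rates $r\in(0,\frac12]^N$, let $\Omega$ be the convex hull of the points $\pm r_me_m$. Define*
$$|T|_\tau=\max_{s\in\tau\Omega}\|T(s)\|\quad(0\le\tau\le1),\qquad\|T\|_r=\sup_{0\le\tau<1}(1-\tau)^{1/2}|T|_\tau.$$

The maximum is attained at a vertex, and $|T|_\tau$ is log-convex in $\tau$. Both $\|ST\|_r$ and $\|TS\|_r$ are at most $|S|_1\|T\|_r$.

**Lemma 4.** *Under the hypotheses of theorem 2, the game can be rotated so that $\|F_n\|_r\le C$ for all $n$, where $C$ and the rates $r$ depend only on $N$ and $M$.*

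*Proof.* Let $\gamma$ be a centered Gaussian density on $\mathbb R^N$, and put
$$Y=\int\gamma(t)\,e^{it_1X_1}\cdots e^{it_NX_N}e^{-it\cdot Z}\,dt.$$
The matrix $Y$ is real because $\gamma$ is even. The product in the integrand is within $M\|t\|_1$ of the identity. Choose the variance so that $\|Y-I\|\le\frac1{10}$.

Let $Y_m(z)=e^{zX_m}Ye^{-zZ_m}$. Shifting the contour in $t_m$ gives
$$Y_m(z)=\int\gamma(t+ize_m)\Big(\prod_{k<m}e^{zX_m}e^{it_kX_k}e^{-zX_m}\Big)\Big(\prod_{k\ge m}e^{it_kX_k}\Big)e^{-it\cdot Z}\,dt.$$
By lemma 2(a), this is bounded by a constant for $|z|\le\frac12$. Cauchy's estimate then provides $a=a(N,M)\in(0,\frac12]$ such that $\|Y_m(z)-I\|\le\frac15$ for $|z|\le a$.

The orthogonal matrix $U=Y(Y^\intercal Y)^{-1/2}$ satisfies
$$e^{zX_m}Ue^{-zZ_m}=Y_m(z)\big(Y_m(-z)^\intercal Y_m(z)\big)^{-1/2},$$
where the root is given by the binomial series. The right side has norm at most $2$. Replace each $X_m$ by $U^\intercal X_mU$. Using transposes and unitary invariance, we get
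$$\big\|(e^{zX_m}e^{-zZ_m})^{\pm1}\big\|\le2\quad\text{for }|\operatorname{Re}z|\le a.\tag{4}$$

Finally, consider the entire function
$$\Phi(z,\zeta)=e^{z^2}\,e^{\zeta Z_m}e^{zX_n}e^{-zZ_n}e^{-\zeta Z_m}.$$
When $\operatorname{Re}\zeta=0$ and $|\operatorname{Re}z|\le a$, its norm is at most $2e^{a^2}$ by (4). When $z=it$ and $|\operatorname{Re}\zeta|\le a$, its norm is at most $4e^{-t^2+\pi|t|/2}$ by (4) and lemma 2(a). The three-lines theorem bounds it by a constant on $|\operatorname{Re}z|+|\operatorname{Re}\zeta|\le a$.

Since $\partial_z\Phi(0,\zeta)=F_n(\zeta e_m)$, Cauchy's estimate bounds $F_n(\pm\frac a2e_m)$. Take $r_m=a/2$ for all $m$. □

### 3.3. Aligning one player

We next split an error into a part that decays quickly in coordinate $n$ and a part that an infinitesimal rotation removes.

**Lemma 5.** *Fix $r$, $n$ and $\eta>0$. There are linear maps $\mathcal P$ and $\mathcal L$, from real symmetric matrices to real symmetric and real antisymmetric matrices respectively, such that $G=\mathcal PG+[Z_n,\mathcal LG]$ and*
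$$|\mathcal LG|_1\le\eta\|G\|_r,\qquad\|[Z_k,\mathcal LG]\|_r\le C\|G\|_r,\qquad\|(\mathcal PG)(\pm e_n)\|\le C_\eta\|G\|_r$$
*for all $k$. Here $C$ depends only on $N$ and $r$, whereas $C_\eta$ also depends on $\eta$.*

*Proof.* Work in a real eigenbasis of the frame, with joint eigenvalues $z_i\in\mathbb R^N$. A function $b$ acts on matrices by $b[T]_{ij}=b(z_i-z_j)T_{ij}$.

If $b$ is the Fourier transform of a finite measure, call the total variation of that measure the *cost* of $b$. Since $b[T]$ is an integral of the conjugates $T(it)$, applying $b$ increases each $\|T(s)\|$ by at most its cost. Smooth compactly supported functions have finite cost, and dilation preserves cost.

Choose a smooth, real, even function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $\psi_0(\xi)=\prod_m\chi(\xi_m)$, and for $j\ge1$ let
$$\psi_j(\xi)=\psi_0(2^{-j}\xi)-\psi_0(2^{1-j}\xi).$$
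For $j\ge1$ the support of $\psi_j$ lies in $2^{j-1}\le\|\xi\|_\infty\le2^{j+1}$. Put $G_j=\psi_j[G]$, so that $G=\sum_jG_j$. We claim that
$$|G_j|_\tau\le C\,2^{j/2}e^{-c(1-\tau)2^j}\|G\|_r,\tag{5}$$
where $c,C>0$ depend only on $N$ and $r$. By log-convexity it suffices to check $\tau=1$ and $\tau=0$.

For $\tau=1$, let $v$ be a vertex of $\Omega$. We obtain $G_j(v)$ from $G((1-2^{-j})v)$ by applying $\psi_j(\xi)e^{2^{-j}v\cdot\xi}$. These functions have bounded cost by dilation invariance, and $|G|_{1-2^{-j}}\le2^{j/2}\|G\|_r$.

For $\tau=0$, we obtain $G_j$ from $\sum_vG(v/2)$ by applying $\psi_j(\xi)/\sum_ve^{v\cdot\xi/2}$, where the sums run over the vertices. This function and its derivatives up to order $N+1$ are $O(e^{-c'2^j})$, and its support has volume $O(2^{jN})$. Its cost is therefore $O(e^{-c2^j})$. This proves (5).

Put $\chi_j(\xi)=\chi\big(4\xi_n/(c2^j)\big)$. For a threshold $j_0$, define
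$$\mathcal PG=\sum_{j\le j_0}G_j+\sum_{j>j_0}\chi_j[G_j],\qquad\mathcal LG=\sum_{j>j_0}T_j,\quad\text{where }T_j=\frac{1-\chi_j}{\xi_n}[G_j].$$
The required identity and symmetries are immediate.

Multiplying $(1-\chi_j)/\xi_n$ by $\psi_0(2^{-j-1}\xi)$ does not change $T_j$. Dilation invariance then gives
$$|T_j|_\tau\le C2^{-j}|G_j|_\tau\quad\text{and}\quad|[Z_k,T_j]|_\tau\le C|G_j|_\tau.$$
By (5), $|\mathcal LG|_1\le C2^{-j_0/2}\|G\|_r$, which gives the first bound for large $j_0$. The second follows, uniformly in $j_0$, from
$$\sum_j2^{j/2}e^{-c(1-\tau)2^j}\le C(1-\tau)^{-1/2}.$$

For the third bound, the one-variable function $e^{\pm\xi_n}\chi_j$ is supported in $|\xi_n|\le\frac12c2^j$ and has cost $O(e^{\frac34c2^j})$. The resulting series converges by (5) at $\tau=0$. The terms with $j\le j_0$ contribute a constant depending on $j_0$. □

A Schrieffer–Wolff (1966) type rotation makes the splitting exact.

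**Lemma 6.** *Suppose $\|F_k\|_r\le M$ for all $k$, and fix $n$. The game can be rotated so that $\|F_k\|_r\le M'$ for all $k$ and also $\|F_n(\pm e_n)\|\le M'$, where $M'=M'(N,r,M)$.*

*Proof.* Write $\operatorname{ad}_T=[T,\cdot\,]$. For real antisymmetric $T$,
$$e^TX_ke^{-T}=Z_k+e^{\operatorname{ad}_T}F_k-\sum_{j\ge0}\frac{\operatorname{ad}_T^j[Z_k,T]}{(j+1)!}.\tag{6}$$
For $k=n$, write the right side as $Z_n+F_n-[Z_n,T]+Q(T)$. Every term of $Q(T)$ applies $\operatorname{ad}_T$ at least once, either to $F_n$ or to $[Z_n,T]$. Moreover $\|\operatorname{ad}_TS\|_r\le2|T|_1\|S\|_r$.

Apply lemma 5 with $\eta M\le1$. On the ball $\|G\|_r\le2M$ of real symmetric matrices, the map $G\mapsto Q(\mathcal LG)$ then has Lipschitz constant at most $C\eta M$, with $C$ independent of $\eta$. It vanishes at zero.

Choose $\eta$ so that $C\eta M\le\frac12$. The contraction principle gives a solution of $G=F_n+Q(\mathcal LG)$ in the ball. With $T=\mathcal LG$, we have
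$$e^TX_ne^{-T}=Z_n+G-[Z_n,\mathcal LG]=Z_n+\mathcal PG.$$
Lemma 5 bounds the new $F_n(\pm e_n)$. Together with (6), it also bounds all the new $\|F_k\|_r$. □

### 3.4. Safety aligns the other players

**Lemma 7.** *In the conclusion of lemma 6, let $r'$ be obtained from $r$ by setting $r'_n=\frac12$. Then $\|F_k\|_{r'}\le M''(N,r,M)$ for all $k$.*

*Proof.* Only the $n$-th axis needs to be checked. Let $|s|<\frac12$.

By convexity, $F_n$ is bounded on the convex hull of $\pm e_n$ and $\frac12\Omega$. This hull contains $se_n+\frac14\Omega$. Hence $F_n(se_n)$ is bounded, and so is $[Z_k,F_n](se_n)$ by Cauchy's estimate.

By (3), conjugation by $e^{sZ_n}$ and conjugation by $e^{sX_n}$ give equivalent norms. Lemma 2(c) therefore yields
$$\|[X_n,X_k](se_n)\|\le\frac C{1-2|s|}.$$
Since $Z_n$ and $Z_k$ commute,
$$[Z_n,F_k]=[X_n,X_k]+[Z_k,F_n]-[F_n,F_k].$$
It follows that
$$\Big\|\frac d{ds}F_k(se_n)\Big\|\le\frac C{1-2|s|}+C\|F_k(se_n)\|.$$
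Grönwall's inequality gives
$$\|F_k(se_n)\|\le C\Big(1+\log\frac1{1-2|s|}\Big)\le C'(1-2|s|)^{-1/2},$$
as required. □

*Proof of theorem 2.* Apply lemma 4. Then apply lemmas 6 and 7 for $n=1,\dots,N$ in turn. At the end all rates equal $\frac12$, so
$$\|F_n(ue_n)\|\le M_*(1-2u)^{-1/2}\quad\text{for }0\le u<\tfrac12,$$
where $M_*$ depends only on $N$ and $M$. By (3), the matrix $A_n^{1/2}e^{-Z_n/2}$ and its inverse have norm at most $e^{M_*}$. Equivalently,
$$e^{-2M_*}e^{Z_n}\preceq A_n\preceq e^{2M_*}e^{Z_n}.$$
By lemma 1, the distortion is at most $e^{4M_*}$. □

## 4. Games with Five or More Players

Taking each $B_n$ to be a multiple of the identity shows that $\Delta_N(\kappa)\le\kappa$. Duplicating a player preserves safety and distortion. It therefore suffices to prove the lower bounds for $N=5$ and $N=55$.

### 4.1. The fuzzy four-sphere

Let $\Gamma_1,\dots,\Gamma_5$ be the standard basis of traceless Hermitian $2\times2$ quaternionic matrices, acting on $\mathbb C^4$. They are anticommuting Hermitian involutions. They commute with an antiunitary map $J$ satisfying $J^2=-I$.

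For even $k$, define operators on the symmetric power $\operatorname{Sym}^k\mathbb C^4$ by
$$S_a=\frac1k\sum_{i=1}^k\Gamma_a^{(i)},$$
where $\Gamma_a^{(i)}$ acts on the $i$-th factor. They commute with the antiunitary involution $J^{\otimes k}$, so they are real symmetric in a suitable orthonormal basis. Moreover $\|S_a\|\le1$ and $\|[S_a,S_b]\|\le2/k$.

**Lemma 8.** *Every frame satisfies $\max_a\|S_a-Z_a\|\ge\frac15$.*

*Proof.* The commuting involutions $\Gamma_a\otimes\Gamma_a$ have product $I$ and one-dimensional joint eigenspaces. Their sum thus has eigenvalues $1,-3,5$, with multiplicities $10,5,1$.

The sum commutes with $\mathrm{Sp}(2)$. Its eigenspaces are therefore the irreducible summands of $\mathbb C^4\otimes\mathbb C^4$: the symmetric tensors, a five-dimensional space of antisymmetric tensors, and the line through the invariant antisymmetric unit tensor $\omega$. Hence
$$\sum_a\Gamma_a\otimes\Gamma_a=2\,\mathrm{Swap}-I+8\,\omega\omega^*.$$
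Let $\Lambda=\sum_a\Gamma_a\otimes S_a$. Summing over the $k$ factors gives
$$k\Lambda=2(k+1)\Pi-(k+2)I+8k\,c^*c.$$
Here $\Pi$ projects onto $\operatorname{Sym}^{k+1}$, and $c:\mathbb C^4\otimes\operatorname{Sym}^k\to\operatorname{Sym}^{k-1}$ contracts the first two factors with $\omega$. We have $c\Pi=0$, and $cc^*$ is a scalar by Schur's lemma.

Put $d_k=\dim\operatorname{Sym}^k=\binom{k+3}3$. The equation $\operatorname{tr}\Lambda=0$ gives $8k\,cc^*=2(k+3)I$. So $k\Lambda$ has eigenvalue $k$ with multiplicity $d_{k+1}$, and eigenvalue $k+4$ with multiplicity $d_{k-1}$. Since
$$d_{k+1}+d_{k-1}=2d_k+k+2,$$
more than half of the $4d_k$ eigenvalues of $\Lambda$ are at least $1$.

For a frame, $\sum_a\Gamma_a\otimes Z_a$ is a direct sum of blocks $\sum_az_a\Gamma_a$, each with symmetric spectrum. At least half of its eigenvalues are thus nonpositive. Weyl's inequality gives $\sum_a\|S_a-Z_a\|\ge1$. □

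### 4.2. Safe games far from every type

Fix finitely many strictly positive continuous functions on $[-1,1]$. Any game whose Hessians are these functions of the individual $S_a$ is safe for large $k$. Indeed,
$$AB+BA=2A^{1/2}BA^{1/2}+[A^{1/2},[A^{1/2},B]].$$
The first term is bounded below by a fixed positive multiple of the identity. The second tends to zero by polynomial approximation.

*Proof of theorem 1(ii).* Take $A_a=\kappa^{S_a/2}$ for $a=1,\dots,5$. If a frame approximates the game within a factor $K$, then (2) gives a frame within $\log K/\log\kappa$ of the $S_a$. Lemma 8 implies $K\ge\kappa^{1/5}$. □

For the linear bound, we use eleven players to read off each coordinate of the sphere.

*Proof of theorem 1(iii).* Let $t_j=-1+2j/11$. For $j=1,\dots,11$, let $h_j$ equal $-1$ below $t_{j-1}$, equal $1$ above $t_j$, and interpolate linearly between them. Then $\frac1{11}\sum_jh_j(u)=u$ on $[-1,1]$. Take the 55 Hessians
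$$A_{aj}=\kappa^{h_j(S_a)/2}.$$
Suppose a frame, after rescaling, satisfies $K^{-1/2}B_{aj}\preceq A_{aj}\preceq K^{1/2}B_{aj}$. Put $\epsilon=(K/\kappa)^{1/4}$. Let $P_{aj}$ be the spectral projection of $B_{aj}$ for $[1,\infty)$, and let
$$R_{aj}=2P_{aj}-I-h_j(S_a).$$

If $v$ is a unit vector in the spectral subspace $S_a<t_{j-1}$, then
$$\|P_{aj}v\|^2\le v^\intercal B_{aj}v\le\epsilon^2.$$
If instead $v$ lies in the spectral subspace $S_a\ge t_j$, then
$$\|(I-P_{aj})v\|^2\le v^\intercal B_{aj}^{-1}v\le\epsilon^2.$$
In either case $\|R_{aj}v\|\le2\epsilon$.

Let $E_{aj}$ be the spectral projection of $S_a$ for $[t_{j-1},t_j)$. It follows that $\|R_{aj}-E_{aj}R_{aj}E_{aj}\|\le8\epsilon$. For fixed $a$ the $E_{aj}$ are mutually orthogonal, and $\|R_{aj}\|\le2$. The frame $Z_a=\frac1{11}\sum_j(2P_{aj}-I)$ therefore satisfies
$$\|Z_a-S_a\|\le\tfrac2{11}+8\epsilon.$$
Lemma 8 gives $\epsilon\ge1/440$. □

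## 5. Conclusion

For up to four players, strong-typing captures every safe quadratic game up to a constant factor in the losses. A more permissive criterion can add only games of bounded distortion. From five players onwards, there are safe games that no shared orthogonal basis describes even approximately, and a criterion covering them must give up that basis.

Two quantitative questions remain open. The proof of lemma 3 is by contradiction, so it gives no numerical value for $K_0$. We also do not know the exact growth of $\Delta_N(\kappa)$ for $5\le N\le54$.

# APPENDIX

We prove lemma 3 by dilating the matrices to a projection on a lattice, in the manner of Davidson (1985). We first trivialize the projection after adding an auxiliary summand, and then absorb the summand. Similar absorption strategies appear in Gong & Lin (1998).

## A1. Projections on a lattice

Give $\mathbb Z^4$ the sup metric, and let $H$ be a separable infinite-dimensional real Hilbert space. An operator $T$ on $\ell^2(\mathbb Z^4;H)$ has *propagation* at most $R$ if $T_{xy}=0$ whenever $|x-y|>R$. Let $\mathcal R$ be the norm closure of the bounded operators with finite propagation and compact entries. We form direct sums by identifying $H\oplus H$ with $H$.

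For projections, write $p\sim q$ if $p=v^*v$ and $q=vv^*$ for some $v\in\mathcal R$. Projections at distance less than one are equivalent. A projection in $\mathcal R$ is *atomic* if it has propagation zero. Moving the basis vectors of an atomic projection by a bounded distance gives an equivalent projection.

The *Fejér means* of $T$ multiply $T_{xy}$ by $\prod_m(1-|x_m-y_m|/R)_+$. They are averages of the conjugates $e^{i\theta\cdot x}Te^{-i\theta\cdot x}$. They converge to $T$ in norm if $T\in\mathcal R$, or if the commutators of $T$ with the position operators $x_m$ are bounded.

We use two standard natural long exact sequences for a real C\*-algebra $B$ (Schröder, 1993; Schick, 2004). The first compares real and complex K-theory, with $c$ denoting complexification:
$$\cdots\to KO_{n-1}(B)\to KO_n(B)\xrightarrow{c}K_n(B_{\mathbb C})\to KO_{n-2}(B)\to KO_{n-1}(B)\to\cdots\tag{A1}$$
The second is the Pimsner–Voiculescu sequence of an automorphism $\alpha$:
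$$\cdots\to KO_n(B)\to KO_n(B\rtimes_\alpha\mathbb Z)\xrightarrow{\partial}KO_{n-1}(B)\xrightarrow{1-\alpha_*}KO_{n-1}(B)\to\cdots\tag{A2}$$
Both extend to nonseparable algebras by continuity.

**Lemma A1.** *If a projection $p\in\mathcal R$ vanishes on arbitrarily large balls, then it is equivalent to an atomic projection.*

*Proof.* **Step 1: local ranks.** Choose a Fejér mean within $\frac14$ of $p$, with propagation less than $R_1$. Put $\epsilon=\frac14(2R_1)^{-4}$. Let $h$ be the atomic projection whose entry $h_x$ is the spectral projection of $p_{xx}$ for $[\epsilon,1]$. Put $\mu(x)=\operatorname{rank}h_x$, and regard $\mu$ as a measure.

By Cauchy–Schwarz, the entries of $(1-h)p(1-h)$ have norm at most $\epsilon$. Comparing with the Fejér mean gives
$$\|p-php\|=\|(1-h)p(1-h)\|\le\tfrac12.$$
Hence $p$ lies in every ideal of $\mathcal R$ that contains $h$.

Call $\nu:\mathbb Z^4\to\mathbb Z$ *tame* if, for some integer $C$, we have $|\nu(x)|\le C\mu(\mathrm{Ball}(x,C))$ for all $x$. The tame functions form a translation-invariant group $\mathcal G$. Its only constant element is zero, since $\mu$ vanishes on arbitrarily large balls.

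Let $\mathcal D$ be the closure of the bounded propagation-zero operators with tame rank functions. Products of elements of $\mathcal D$ with translations generate an ideal $\mathcal A\cong\mathcal D\rtimes\mathbb Z^4$ of $\mathcal R$. It contains $h$, and therefore $p$.

**Step 2: stable triviality.** The algebra $\mathcal D$ is the inductive limit of its corners $\prod_xM_{\nu(x)}(\mathbb R)$ with $\nu$ tame. Thus $KO_0(\mathcal D)=\mathcal G$, complexification is an isomorphism in degree zero, and $K_1(\mathcal D_{\mathbb C})=0$. Reading along (A1) gives, in turn,
$$KO_{-1}(\mathcal D)=KO_{-2}(\mathcal D)=KO_{-3}(\mathcal D)=0,\qquad KO_{-4}(\mathcal D)\cong\mathcal G.$$
The last isomorphism respects translations.

Let $\mathcal A_j=\mathcal D\rtimes\mathbb Z^j$. For $j\le3$, induction using (A2) shows that:

- $KO_{-i}(\mathcal A_j)=0$ for $1\le i\le3-j$;
- the boundary maps embed $KO_{j-4}(\mathcal A_j)$ equivariantly into the elements of $\mathcal G$ fixed by the first $j$ translations.

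The first statement makes $KO_0(\mathcal D)\to KO_0(\mathcal A_3)$ surjective. By the second, the image of $\partial:KO_0(\mathcal A_4)\to KO_{-1}(\mathcal A_3)$ corresponds to constant tame functions, so it is zero. Hence $KO_0(\mathcal D)\to KO_0(\mathcal A)$ is surjective.

Atomic projections with tame ranks form an approximate unit for $\mathcal A$. It follows that $p\oplus f\sim e$ for two such projections $e$ and $f$. Enlarge both so that $\operatorname{rank}f_x=C\mu(\mathrm{Ball}(x,C))$. After moving basis vectors a bounded distance, we may assume that
$$\operatorname{rank}f_x=C_1\mu(x),\qquad v^*v=p\oplus f,\qquad vv^*=e,$$
for a constant $C_1$ and some $v\in\mathcal R$.

**Step 3: atoms inside $p$.** Choose a Fejér mean within $\epsilon/2$ of $p$, with propagation at most $R_0$. Let $g_0\le h$ be any atomic projection supported on sites more than $R_0$ apart. Then $g_0pg_0\succeq\frac\epsilon2g_0$. Hence
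$$w=pg_0(g_0pg_0)^{-1/2}$$
is a partial isometry in $\mathcal R$ from $g_0$ to a projection $g\le p$.

For any atomic $f_1\le f$, put $V=v(w\oplus f_1)$. Approximate the inverse square root by a polynomial on $[\epsilon/2,1]$. This shows that $V$ is within $\frac1{10}$ of an operator of propagation at most $R$, where $R$ does not depend on $g_0$ or $f_1$.

**Step 4: light walls.** Put $m=(2R_0+1)^4$, and choose $\eta>0$ with $C_1\eta\le(1-\eta)/m$. Tile the lattice by cubes $Q$ of side $L>R$. For $0\le k<L$, consider the shell
$$\Sigma(Q,k)=\{x:|\operatorname{dist}(x,Q)-k|\le R\}.$$
For fixed $Q$, these shells lie in $5^4$ cubes, and each site belongs to at most $2R+1$ of them. Average the sum of the relative masses $\mu(\Sigma(Q,k)\cap Q')/\mu(Q')$ over $k$, omitting cubes of mass zero. This yields $k(Q)$ such that
$$\mu\big(\Sigma(Q,k(Q))\cap Q'\big)\le\frac{5^4(2R+1)}L\,\mu(Q')\quad\text{for every cube }Q'.$$
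Let $W$ be the union of the chosen shells. Each cube meets at most $5^4$ of them. For large $L$, every cube therefore satisfies $\mu(W\cap Q)\le\eta\mu(Q)$.

Enlarge each $Q$ to its $k(Q)$-neighborhood. Put two sites in the same *cell* if they belong to the same enlarged cubes. The cells have bounded diameter, and the $R$-ball around any site outside $W$ lies in a single cell.

Let $f_0$ be the part of $f$ on $W$, and put $f_1=f-f_0$. We now find a copy of $f_0$ inside $h$, away from $W$.

There is a set $S$ disjoint from $W$, with sites more than $R_0$ apart, such that every $x\notin W$ has a site $s(x)\in S$ within distance $R_0$ satisfying $\mu(s(x))\ge\mu(x)$. On finite subsets of the lattice, choose sites greedily in decreasing order of $\mu$. The conditions are local, so a diagonal argument gives $S$.

The map $s$ is at most $m$-to-one. For every finite union $U$ of cubes,
$$\mu\big(s(U\setminus W)\big)\ge\frac{1-\eta}m\,\mu(U)\ge C_1\eta\,\mu(U)\ge\operatorname{rank}(f_0|_U).$$
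Hall's marriage theorem therefore matches the basis vectors of $f_0$ injectively to basis vectors of $h$ on $S$, sending those in $Q$ to $s(Q\setminus W)$. Let $g_0$ project onto the matched vectors, and form $g$ and $V$ as in step 3. Then $g\sim g_0\sim f_0$.

**Step 5: cancellation.** Let $V'$ be the approximation to $V$ from step 3, cut down by $e$ on the left and $g_0\oplus f_1$ on the right. Since $g_0\oplus f_1$ is supported outside $W$, the operator $V'$ is block diagonal over the cells.

Put $q=VV^*$. Then $\|V'V'^*-q\|<\frac14$. The spectral projection $q'$ of $V'V'^*$ for $[\frac12,\infty)$ is thus block diagonal, with $q'\le e$ and $\|q-q'\|<\frac12$. Therefore
$$p\sim(p-g)\oplus f_0\sim e-q\sim e-q'.$$
The last projection has finite-rank blocks on cells of bounded diameter. Moving each block to one site of its cell makes it atomic. □

## A2. Proof of Lemma 3

Choose a smooth real function $\varphi$ supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\varphi(u-j)^2=1$. Given the matrices $X_m$, define isometries
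$$J_mw=\big(\varphi(X_m-j)w\big)_{j\in\mathbb Z}.$$
If $x_m$ denotes multiplication by the index $j$, then $\|x_mJ_m-J_mX_m\|\le1$.

Poisson summation gives
$$\sum_j\varphi(X_m-j)e^{ij\theta}=\sum_{l\in\mathbb Z}\hat\varphi(\theta+2\pi l)\,e^{i(\theta+2\pi l)X_m}.$$
We have $\|[X_n,e^{itX_m}]\|\le\pi|t|$, and $\hat\varphi$ decays rapidly. Plancherel's theorem therefore bounds $(I\otimes X_n)J_m-J_mX_n$ by a universal constant.

Composing the four maps gives an isometry $J:\mathbb R^D\to\ell^2(\mathbb Z^4;\mathbb R^D)$, supported on a finite box, such that
$$\|x_mJ-JX_m\|\le C.\tag{A3}$$

Suppose the lemma is false. Choose a sequence of quadruples whose distance from all frames tends to infinity. Add multiples of the identity so that their boxes are disjoint and increasingly far apart. Embed each $\mathbb R^D$ in $H$, and let $J$ now denote the direct sum of the isometries.

By (A3), the projection $p=JJ^*$ has bounded commutators with the position operators, so $p\in\mathcal R$. Lemma A1 gives $v\in\mathcal R$ with $vv^*=p$ and $e=v^*v$ atomic. Choose $v'=v'e$ of finite propagation $R$, within $\frac1{10}$ of $v$. On the range of $e$, the map $Y=J^*v'$ is within $\frac1{10}$ of the surjective isometry $J^*v$.

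For all large $k$, the $k$-th box is more than $2R$ from the others. Thus $Y$ has a direct summand $Y_k$ from the part of $e$ within distance $R$ of that box to the space of the $k$-th quadruple. The matrix $Y_k$ is invertible, with singular values in $[0.9,1.1]$. By (A3) and finite propagation,
$$\|X_mY_k-Y_kx_m\|\le C',$$
where $C'$ is independent of $k$.

It follows that $[x_m,Y_k^*Y_k]$ is bounded uniformly in $k$. By the binomial series, so is $[x_m,(Y_k^*Y_k)^{-1/2}]$. Let $U_k=Y_k(Y_k^*Y_k)^{-1/2}$. The matrices $U_kx_mU_k^*$ then form a frame at uniformly bounded distance from the $k$-th quadruple, a contradiction. □
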